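\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}[1]{\mathrm{Var}\left[#1\right]}
\newcommand{\C}{\mathbf{C}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ones}{\mathbf{1}}

\begin{document}
\title{Best Response in a Changing World: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents who track a random walk by combining a private
measurement with each other's latest estimates, each using the
unbiased linear rule of least variance. Frongillo, Schoenebeck and
Tamuz proved that on the complete graph these \emph{best response}
dynamics converge, exponentially fast, to a unique steady state.

We give a short proof of their theorem. It neither computes nor
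differentiates the map that drives the dynamics. We write the
precision of the group's estimate as the maximum of a quadratic
function, and obtain a contraction by substituting two trial vectors.
The argument gives an explicit rate, and it also covers measurement
errors that are correlated across agents.
\end{abstract}

\section{Introduction}

When people learn from one another about a quantity that keeps moving,
their errors never die out. What one can hope for is that the size of
these errors settles down, at a level that does not depend on what
anyone believed at the outset. Frongillo, Schoenebeck and
Tamuz~\cite{FST} proved this for their main model, best response
dynamics, on the complete graph. The purpose of this paper is to give
a simpler proof of that result.

\subsection{Informal statement of the model}

An underlying state performs a random walk. In every round each agent
measures it with some noise, and sees the estimates that all the agents
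announced one round earlier. It then announces the unbiased linear
combination of these numbers that has the least variance. Nothing else
is remembered. Agents may differ in the accuracy of their measurements.

\subsection{Informal statement of results}

Since all the agents see the same announcements, they all extract from
them the same forecast of the state. The variance $x$ of this forecast
determines the variance $g(x)$ of the best estimate that can be
extracted from their new announcements. Convergence follows once $g$ is
shown to be a contraction. The difficulty is that $g$ need not be
monotone: a better forecast makes the agents rely less on their
measurements, and this can make their announcements less informative.

We show that $1/g(x)$ is the maximum of a quadratic function in which
only one term involves $x$. That term is controlled by comparing the
optimal way of pooling the announcements with listening to a single
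agent. Using at $x'$ the vector that is optimal at $x$ then bounds
$g(x')-g(x)$, whichever of $x$ and $x'$ is larger.

\section{Previous work}

Learning by repeated averaging goes back to DeGroot~\cite{DeGroot}. The
model and the theorem considered here are from~\cite{FST}, as is the
plan of reducing the dynamics to one variable and applying Banach's
fixed point theorem. We include a proof of the reduction
(Lemma~\ref{lem:response}).

Most of the work in~\cite[Section 6.2]{FST} goes into the contraction.
The covariance matrix is inverted with the Sherman--Morrison--Woodbury
formula, which gives $g$ as a rational function. Two derivatives of
this function are computed. An upper bound on $g'$ comes from a sign
analysis of $g''$, and a separate lower bound comes from minimizing
$g'$ successively over a noise parameter, over $x$, and over the number
of agents. Equation~\eqref{eq:g} and Lemma~\ref{lem:contraction} below
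replace all of these steps. We know of no other earlier proof.

Dasaratha, Golub and Hak~\cite{DGH} study a closely related Bayesian
model on general networks. They obtain a steady state from Brouwer's
theorem, and prove that it is unique in a special class of networks.
For one agent the model is a Kalman filter~\cite{Kalman}, whose
contraction properties were studied by Bougerol~\cite{Bougerol}.

Our tools are standard. Equation~\eqref{eq:dual} is the formula for the
conjugate of a quadratic form (cf.~\cite[Section 3.3]{BV}), and trying
the optimizer of one problem in another is the usual way to compare two
optimal values. What we add is the choice of coordinates
in~\eqref{eq:g} and the inequality~\eqref{eq:key}.

\section{Notation and formal model}

We follow the notation of~\cite{FST}. There are $n\ge1$ agents. For
$t\ge1$, the state and the measurement of agent $i$ are
\[
  S(t)=S(t-1)+X(t-1), \qquad M_i(t)=S(t)+D_i(t).
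\]
The steps $X(t)$ and the measurement errors $D_i(t)$ have mean zero and
variances $\sigma^2$ and $\tau_i^2$, where $\sigma,\tau_i\ge0$. We
number the agents so that $\tau_1=\min_i\tau_i$.

Agent $i$'s estimate of $S(t)$ is $Y_i(t)$, and its error is
$E_i(t)=Y_i(t)-S(t)$. The initial errors $E_i(0)$ have mean zero and
finite variance, and are otherwise arbitrary. The steps and the
measurement errors are independent of each other and of the initial
data.

\subsection{Best response}

On the complete graph, agent $i$ announces at time $t\ge1$ the estimate
\[
  Y_i(t)=A_i(t)M_i(t)+\sum_jP_{ij}(t)Y_j(t-1),
  \qquad A_i(t)+\sum_jP_{ij}(t)=1,
\]
with the real weights chosen to minimize $\Var{E_i(t)}$. This is the
\emph{minimum variance unbiased linear estimator} (MVULE) of $S(t)$
given the agent's observations.

\subsection{Steady states}

Let $\C(t)$ be the covariance matrix of $E_1(t),\ldots,E_n(t)$. Its
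limit, if there is one, is called a \emph{steady state}. With $\ones$
the all-ones vector, let
\[
  \beta(t)=\min\{\bb^\top\C(t)\bb \;:\; \ones^\top\bb=1\}
\]
be the error variance of the MVULE of $S(t)$ given
$Y_1(t),\ldots,Y_n(t)$. When $\C(t)$ is invertible this is the quantity
$1/(\ones^\top\C(t)^{-1}\ones)$ used in~\cite{FST}; see
Section~\ref{sec:background}.

\section{Statement of the main result}

\begin{theorem}[{cf.~\cite[Theorem 8]{FST}}]\label{thm:main}
Consider best response dynamics on the complete graph, with any
parameters $\sigma$ and $\{\tau_i\}$. There are a matrix $\C^*$ and a
number $\beta^*$, depending only on these parameters, such that
$\C(t)\to\C^*$ and $\beta(t)\to\beta^*$ for all starting estimators. If
$\sigma>0$, then for all $t\ge1$
\begin{equation}\label{eq:rate}
  |\beta(t)-\beta^*|\le k^t\,|\beta(0)-\beta^*|,
  \qquad\text{where}\quad k=\frac{\tau_1^2}{\tau_1^2+\sigma^2}<1.
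\end{equation}
If $\sigma=0$, then $\beta(t)\le\tau_1^2/t$ for all $t\ge1$.
\end{theorem}

The rate is printed in~\cite{FST} as $-\log|\beta(t)-\beta^*|=O(t)$.
What is meant and proved there is exponential convergence, as
in~\eqref{eq:rate}, with the parameters tacitly taken to be positive.
Section~\ref{sec:comments} treats the literal reading as well, and
shows that exponential convergence fails when $\sigma=0$.

\section{Background results}\label{sec:background}

Covariance is an inner product on random variables of mean zero and
finite variance, and a finite dimensional affine subspace has exactly
one point of least norm. Hence an MVULE always exists and is almost
surely unique, even when its weights are not.

Write $\C=\C(t)$ and $\beta=\beta(t)$. By scaling, for every real
$\lambda$,
\begin{equation}\label{eq:scale}
  \min\{\bb^\top\C\bb \;:\; \ones^\top\bb=\lambda\}=\lambda^2\beta.
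\end{equation}
(For $\lambda=0$ take $\bb=0$.) If $\C$ is invertible then $\beta>0$,
and so
\begin{equation}\label{eq:dual}
  \frac1\beta=\max_{\lambda\in\R}\,(2\lambda-\lambda^2\beta)
  =\max_{\bb\in\R^n}\,\bigl(2\,\ones^\top\bb-\bb^\top\C\bb\bigr).
\end{equation}
The last maximum is attained at $\bb=\C^{-1}\ones$, which confirms that
$1/\beta=\ones^\top\C^{-1}\ones$.

\section{Best response dynamics}

\subsection{Understanding one round}

Fix $t\ge1$, and let $x=\beta(t-1)+\sigma^2$.

\begin{lemma}\label{lem:response}
There is a random variable $W$ of mean zero and variance $x$,
independent of the measurement errors at time $t$, such that for every
$i$
\[
  E_i(t)=\frac{\tau_i^2\,W+x\,D_i(t)}{x+\tau_i^2}.
\]
When $\tau_i=0$ the right hand side is read as $0$.
\end{lemma}

\begin{proof}
Let $Z$ be the MVULE of $S(t-1)$ given the estimates at time $t-1$, and
let $W=Z-S(t)$. Then $\Var{W}=\beta(t-1)+\sigma^2=x$. If agent $i$ puts
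weight $A$ on its measurement, its error is
\[
  A\,D_i(t)+\sum_jP_{ij}(t)E_j(t-1)-(1-A)X(t-1).
\]
The three terms are independent, so by~\eqref{eq:scale} the variance is
at least $A^2\tau_i^2+(1-A)^2x$. Equality holds for the estimate
$AM_i(t)+(1-A)Z$, whose error is $AD_i(t)+(1-A)W$. The best choice is
$A=x/(x+\tau_i^2)$, or $A=1$ if $\tau_i=0$.
\end{proof}

In particular $\C(t)=\Gamma(x)$, where
\[
  \Gamma_{ij}(x)=
  \frac{x\,\tau_i^2\tau_j^2+x^2\,\delta_{ij}\tau_i^2}
       {(x+\tau_i^2)(x+\tau_j^2)},
\]
read as $0$ when $\tau_i\tau_j=0$. The function $\Gamma$ is continuous
on $[0,\infty)$.

Suppose now that $\tau_1>0$ and $x>0$. Then $\C(t)$ is a positive
semidefinite matrix plus a positive diagonal one, so~\eqref{eq:dual}
applies. Change variables by $b_i=(1/x+1/\tau_i^2)\,c_i$, and write
$s=\sum_ic_i$. By Lemma~\ref{lem:response},
$b_iE_i(t)=c_i\,(W/x+D_i(t)/\tau_i^2)$. Therefore
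\[
  \ones^\top\bb=\frac sx+\sum_i\frac{c_i}{\tau_i^2},
  \qquad
  \bb^\top\C(t)\bb=\frac{s^2}{x}+\sum_i\frac{c_i^2}{\tau_i^2}
  =:Q_x(\bc).
\]
Thus~\eqref{eq:dual} says that $\beta(t)=g(x)$, where for every $x>0$
we define
\begin{equation}\label{eq:g}
  \frac1{g(x)}=\max_{\bc\in\R^n}\Phi_x(\bc),
  \qquad
  \Phi_x(\bc)=\frac{2s-s^2}{x}+\sum_i\frac{2c_i-c_i^2}{\tau_i^2}.
\end{equation}
The maximum is attained and is positive, since $\Phi_x$ is a nonzero
linear form minus the positive definite form $Q_x$.

\subsection{Convergence on the complete graph}

\begin{lemma}\label{lem:contraction}
Let $\tau_1>0$. For all $x,x'>0$,
\[
  \frac1{g(x)}\ge\frac1x+\frac1{\tau_1^2}
  \qquad\text{and}\qquad
  g(x')-g(x)\le\frac{\tau_1^2}{\tau_1^2+x'}\,|x'-x|.
\]
\end{lemma}

\begin{proof}
Let $\bc$ maximize $\Phi_x$, and let $s=\sum_ic_i$. We first compare
$\bc$ with $\be=(1,0,\ldots,0)$, which listens to agent $1$ alone. The
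expansion of a quadratic function about its maximum has no linear term,
so
\begin{equation}\label{eq:key}
  \frac1{g(x)}=\Phi_x(\be)+Q_x(\bc-\be)
  \ge\frac1x+\frac1{\tau_1^2}+\frac{(s-1)^2}{x}.
\end{equation}
This gives the first claim. It also gives
\[
  |2s-s^2|=|1-(s-1)^2|\le1+(s-1)^2\le\frac{x}{g(x)}.
\]
Now use the same $\bc$ as a trial vector at $x'$:
\[
  \frac1{g(x)}-\frac1{g(x')}
  \le\Phi_x(\bc)-\Phi_{x'}(\bc)
  =(2s-s^2)\,\frac{x'-x}{x\,x'}
  \le\frac{|x'-x|}{g(x)\,x'}.
\]
Multiplying by $g(x)g(x')$ yields
$g(x')-g(x)\le|x'-x|\,g(x')/x'$. By the first claim,
$g(x')/x'\le\tau_1^2/(\tau_1^2+x')$.
\end{proof}

The theorem follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\sigma,\tau_1>0$. Then $\beta(t)=f(\beta(t-1))$,
where $f(\beta)=g(\beta+\sigma^2)$ maps $[0,\infty)$ into itself.
Applying Lemma~\ref{lem:contraction} to two points $x,x'\ge\sigma^2$,
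in both orders, gives $|f(\beta')-f(\beta)|\le k|\beta'-\beta|$. By
Banach's theorem, a contraction of a nonempty complete metric space has
a unique fixed point; call it $\beta^*$. Then
$|\beta(t)-\beta^*|\le k|\beta(t-1)-\beta^*|$, which
proves~\eqref{eq:rate}.

In the two remaining cases $\beta^*=0$. If $\tau_1=0$, then $E_1(t)=0$
and so $\beta(t)=0$ for all $t\ge1$. If $\sigma=0<\tau_1$, then
$1/\beta$ grows by at least $1/\tau_1^2$ in each round that starts with
$\beta>0$, by Lemma~\ref{lem:contraction}, while $\beta=0$ persists
because $\Gamma(0)=0$. Hence $\beta(t)\le\tau_1^2/t$.

In every case $\C(t)=\Gamma(\beta(t-1)+\sigma^2)$ tends to
$\C^*=\Gamma(\beta^*+\sigma^2)$, which does not depend on the starting
estimators.
\end{proof}

\subsection{Further comments}\label{sec:comments}

The proof above does not use any of the following.

\paragraph{Correlated measurements.}
Theorem~\ref{thm:main} remains true if the errors
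$D_1(t),\ldots,D_n(t)$ within a round have any fixed positive definite
covariance matrix $\mathbf T$ with diagonal entries $\tau_i^2$.
Lemma~\ref{lem:response} is unchanged, because each agent sees only its
own measurement. In $\Gamma$ one replaces $\delta_{ij}\tau_i^2$ by
$T_{ij}$, and in $Q_x$ and $\Phi_x$ one replaces $\sum_ic_i^2/\tau_i^2$
by $\Var{\sum_ic_iD_i(t)/\tau_i^2}$. This form is positive definite,
does not involve $x$, and equals $1/\tau_1^2$ at $\be$. The proof uses
no other property of it. For the next two comments we return to
independent errors.

\paragraph{A state that does not move.}
Let $\tau_1>0$ and $w=\sum_i\tau_i^{-2}$. Since $2u-u^2\le1$ for all
$u$, equation~\eqref{eq:g} gives $1/g(x)\le1/x+w$. If $\sigma=0$ and
$\beta(0)>0$, it follows that $1/\beta(t)\le1/\beta(0)+wt$. So the
order $1/t$ in Theorem~\ref{thm:main} cannot be improved.

\paragraph{The exact rate.}
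Let $\sigma,\tau_1>0$ and $y=\sum_i\tau_i^2$. Completing squares,
\[
  \Phi_x(\bc)=\frac1x+w-
  \Bigl[\frac{(s-1)^2}{x}+\sum_i\frac{(1-c_i)^2}{\tau_i^2}\Bigr].
\]
The only constraint on the numbers $s-1,1-c_1,\ldots,1-c_n$ is that
they sum to $n-1$. By the Cauchy--Schwarz inequality the least value of
the bracket is $(n-1)^2/(x+y)$, and so
\[
  \frac1{g(x)}=\frac1x+w-\frac{(n-1)^2}{x+y}.
\]
This is the formula of~\cite[Lemma 7]{FST} in partial fractions. It
shows that $g'(x)=0$ exactly when $y=(n-2)x$. If $\beta(t)$ never
equals $\beta^*$, the ratio of successive values of
$|\beta(t)-\beta^*|$ tends to $|g'(\beta^*+\sigma^2)|$. Hence
$-\log|\beta(t)-\beta^*|=\Theta(t)$, unless $\beta(t)$ reaches
$\beta^*$ or $y=(n-2)(\beta^*+\sigma^2)$. In those two cases
convergence is faster than any exponential, and the literal bound
$O(t)$ is false.

\section{Conclusion}

Convergence of best response on the complete graph comes down to two
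comparisons: pooling all the announcements against listening to one
agent, and the optimal vector for one forecast variance against the
optimal vector for another. Neither requires solving for the optimal
pooling weights, which is why the proof tolerates correlated
measurements. It does rely on all the agents sharing one forecast, and
it leaves aside the question of convergence on general graphs.

\end{document}
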